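# Characterizing Online Learnability under Constraints on Labeled Examples via Noise Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional constraints on an adversary can make online classification nearly as easy as learning from independent data. Blanchard, Shetty and Rakhlin showed that a constraint on the instances makes every VC class learnable exactly when it is generalized smooth. We ask which constraints on *labeled examples* have this effect, and we answer the question for an arbitrary family $\mathcal W$ of joint distributions. Every VC class is learnable under $\mathcal W$ if and only if thresholds are, and this happens if and only if the Bayes error measures of the closed convex hull of $\mathcal W$ are generalized smooth. We call this condition *noise smoothness*. It can hold when the instances are smooth under neither label.

We give an explicit algorithm for every noise smooth family, and we determine the exact limiting average regret of every other family. We also show that an adversary with $\sigma$-smooth negative examples and unrestricted positive examples forces exactly the same minimax regret as a $\sigma/2$-smooth adversary, for every finite class and every horizon.

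## 1 Introduction

What can be learned depends on how the data are generated. For independent data, a class of binary classifiers is learnable exactly when its VC dimension is finite [VC71]. For data chosen by an adversary, the criterion is finite Littlestone dimension [Lit88], which already fails for thresholds on a line.

Distributionally constrained adversaries [RST11] lie between these cases. A *$\sigma$-smooth* adversary draws each instance from a distribution of density at most $1/\sigma$ with respect to a base measure. Every VC class then has regret of order $\sqrt T$, up to logarithms [HRS24, BDGR22]. The density bound was weakened in [BP23, BK25], and Blanchard, Shetty and Rakhlin [BSR26] found how far it can be weakened. They proved that a family $\mathcal U$ of instance distributions makes every VC class learnable if and only if it is *generalized smooth*. This means that $\sup_{\mu\in\mathcal U}\mu(A)\le\rho(\mu_0(A))$ for all $A$, for some probability measure $\mu_0$ and some function $\rho$ tending to zero at zero.

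These characterizations and bounds constrain the instances and leave the labels free. Yet an adversary's control over an example often depends on its label. A spammer writes the spam and has no control over legitimate mail. The instances of such a stream satisfy no smoothness condition, so the results above give no guarantee. We therefore ask:

> *Which families $\mathcal W$ of joint distributions of an instance and its label make every VC class learnable, against an adversary that adaptively draws its examples from members of $\mathcal W$?*

### 1.1 Our Contribution

The answer is expressed through the error that cannot be avoided inside a region $A$:
$$
\nu_{\mathcal W}(A)=\inf_{h:\mathcal X\to[0,1]}\ \sup_{w\in\mathcal W}\ \mathbb E_{(x,y)\sim w}\big[\mathbf 1_A(x)\,|h(x)-y|\big].
$$
We call $\mathcal W$ *noise smooth* if $\nu_{\mathcal W}(A)\le\rho(\mu_0(A))$ for some $\mu_0$ and $\rho$ as above. Theorem 5 shows that this condition is necessary for asymptotic learning of thresholds, and sufficient for uniform regret bounds for all VC classes. The family need not be convex or dominated, and the instance space is arbitrary.

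With free labels, noise smoothness is generalized smoothness. In general it is much weaker. It holds when only the negative examples are smooth. It also holds when positive examples are uniform on an adversarial vertical line of the unit square and negative examples are uniform on an adversarial horizontal line. In both cases, Theorem 8 gives regret $O(\sqrt{dT\log T})$ for every class of VC dimension $d$. In the first case we prove an exact identity: freeing the positive examples is equivalent to halving $\sigma$ (Corollary 10).

The main difficulty is necessity. The lower bound of [BSR26] runs a binary search over disjoint regions and labels all other points consistently with the target. Our adversary cannot choose those other labels. The learner may predict them better than any member of a simple class, and this advantage could cancel the regret from the search. We show that the regions can be selected and grouped so that a single classifier competes with the learner outside them. A finite version of the argument gives bounds in terms of fragmentation numbers (Theorems 11 and 12). These determine the limiting average regret of every family (Corollary 13).

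Constraints on joint distributions fit the general framework of [RST11]. They were studied for finitely many experts in [BNR23], and for i.i.d. instances with restricted labels in [OKK26]. Learnability of a fixed class under a constraint on the instances is characterized in [BK25]. To our knowledge, the question above has not been considered.

Our algorithm uses a learner that abstains on a set of small base measure. This idea is due to Goel, Hanneke, Moran and Shetty [GHMS23], in their model of adversarial injections. Their realizable bound was sharpened by a single-potential argument in [BEGNY26], and the agnostic version of that model is studied in [Mon26]. We treat such learners as an existing tool, and include a short proof of the form we need.

## 2 Preliminaries

Let $(\mathcal X,\mathcal B)$ be a measurable space. A *predictor* is a measurable map $h:\mathcal X\to[0,1]$, where $h(x)$ is the probability of predicting $1$. A *classifier* is a predictor with values in $\{0,1\}$.

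We make the usual measurability assumption that each class $\mathcal F$ of classifiers has a countable subclass with the same restrictions to finite sets. Passing to this subclass changes neither regret nor VC dimension. A *threshold class* is a class $\{\mathbf 1[\phi(\cdot)\le\theta]:\theta\in\mathbb R\}$ with $\phi:\mathcal X\to\mathbb R$ measurable. It has VC dimension one.

Let $\mathcal W$ be a nonempty family of distributions on $\mathcal X\times\{0,1\}$, known to the learner. In each round $t$:

1. The learner chooses a predictor $h_t$ as a measurable function of the past examples.
2. The adversary chooses $w_t\in\mathcal W$ based on the history.
3. An example $(x_t,y_t)\sim w_t$ is revealed, and the learner loses $|h_t(x_t)-y_t|$.

As in [BSR26], regret is measured against the best classifier in hindsight:
$$
\mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^T|h_t(x_t)-y_t|-\min_{f\in\mathcal F}\sum_{t=1}^T\mathbf 1[f(x_t)\ne y_t]\Big].
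$$
Its minimax value is denoted by $\mathrm{Reg}_T(\mathcal F,\mathcal W)$.

**Definition 1 (Weak threshold learnability).** $\mathcal W$ is *weakly threshold learnable* if every threshold class has an algorithm with $\limsup_T\mathrm{Reg}_T/T\le0$ against each adversary.

**Definition 2 (Strong VC learnability).** $\mathcal W$ is *strongly VC learnable* if there are finite numbers $m(\epsilon,d)$ with the following property. Every class of VC dimension at most $d$ has an algorithm with $\mathrm{Reg}_T\le\epsilon T$ for all adversaries, all $\epsilon>0$ and all $T\ge m(\epsilon,d)$.

For $A\in\mathcal B$, write $w^y(A)=w(A\times\{y\})$ and $w(A)=w^0(A)+w^1(A)$. Define
$$
L_w(h;A)=\int_Ah\,dw^0+\int_A(1-h)\,dw^1,\qquad L_w(h)=L_w(h;\mathcal X).
$$

**Definition 3 (Noise smoothness).** The *noise submeasure* of $\mathcal W$ is
$$
\nu(A)=\inf_h\sup_{w\in\mathcal W}L_w(h;A).
$$
Let $\mu_0$ be a probability measure, and let $\rho:[0,1]\to\mathbb R_+$ be non-decreasing with $\rho(\delta)\to0$ as $\delta\to0$. The family is *$(\mu_0,\rho)$-noise smooth* if $\nu(A)\le\rho(\mu_0(A))$ for all $A\in\mathcal B$.

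The name comes from a dual description. Let $\overline{\mathcal W}$ be the closure of the convex hull of $\mathcal W$ in the compact product space $[0,1]^{\mathcal B\times\{0,1\}}$. Its elements are pairs $p=(p^0,p^1)$ of finitely additive measures of total mass one. Integrals of bounded measurable functions are affine and continuous in $p$, by uniform approximation with simple functions. In particular, they have the same supremum over $\overline{\mathcal W}$ as over $\mathcal W$.

The *Bayes error measure* of $p$ is $n_p(A)=\inf_hL_p(h;A)$. For an ordinary distribution $w$ with marginal $\mu$,
$$
n_w(A)=\int_A\min_{y\in\{0,1\}}w(y\mid x)\,d\mu(x).
$$

We use the following case of Fan's minimax theorem [Fan53]. If $C$ is convex, $K$ is compact and convex, and $G:C\times K\to\mathbb R$ is affine in each variable and continuous in the second, then $\inf_C\max_KG=\max_K\inf_CG$.

**Lemma 1.** *The function $\nu$ is monotone and countably subadditive. Each $n_p$ is finitely additive and satisfies $n_p\le p^0$ and $n_p\le p^1$. The infimum defining $n_p(A)$ may be restricted to classifiers, and $n_p(A)$ is concave in $p$. Finally,*
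$$
\nu(A)=\max_{p\in\overline{\mathcal W}}n_p(A)\le\tfrac12 .
$$

*Proof.* Monotonicity is clear. Predictors can be chosen separately on disjoint sets and glued together, which gives countable subadditivity of $\nu$ and finite additivity of $n_p$. The constant predictors $1$, $0$ and $\frac12$ give the three upper bounds. Every $h$ is the uniform limit of the averages of classifiers $\frac1k\sum_{l=1}^k\mathbf 1[h\ge l/k]$, so classifiers suffice. An infimum of affine functions is concave. The last identity is the minimax theorem. ∎

Thus $\mathcal W$ is noise smooth exactly when the measures $n_p$ form a generalized smooth family.

**Example 1 (Free labels).** Let $\mathcal W$ contain all distributions whose marginal lies in $\mathcal U$. Then $\nu(A)=\frac12\sup_{\mu\in\mathcal U}\mu(A)$. The upper bound follows from $h\equiv\frac12$, and the lower bound from fair coin labels. This is the setting of [BSR26].

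**Example 2 (One smooth label).** For $\sigma\in(0,1]$, let
$$
\mathcal S_\sigma=\{w:w^0+w^1\le\mu_0/\sigma\},\qquad \mathcal S^-_\sigma=\{w:w^0\le\mu_0/\sigma\}.
$$
The first family describes $\sigma$-smooth adversaries. The second leaves positive examples unrestricted. For both, $h\equiv1$ shows that $\nu\le\mu_0/\sigma$.

**Example 3 (No smooth label).** Let $\mathcal X=[0,1]^2$. The adversary picks $a\in[0,1]$ and draws either a positive example uniformly from $\{a\}\times[0,1]$, or a negative example uniformly from $[0,1]\times\{a\}$.

Given a set $A$ of area $\delta$, let $H$ be the set of $a$ at which the vertical section of $A$ has length greater than $\sqrt\delta$. By Markov's inequality, $H$ has length at most $\sqrt\delta$. Predict $1$ exactly when the first coordinate lies in $H$. Under either label, the probability of an error inside $A$ is at most $\sqrt\delta$. The family is therefore noise smooth with $\rho(\delta)=\sqrt\delta$.

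Here the predictor must depend on $A$. Suppose that a single $h$ satisfied $\sup_wL_w(h;A)\le\rho(\mu_0(A))$ for all $A$, for any choice of $\mu_0$ and $\rho$. All but countably many vertical lines are $\mu_0$-null, so $h=1$ Lebesgue-almost everywhere. The horizontal lines give $h=0$ almost everywhere, a contradiction.

## 3 Learnability and Noise Smoothness

We apply the fragmentation number of [BSR26] to the noise submeasure.

**Definition 4 (Fragmentation number).** For $\epsilon>0$, let $N(\epsilon)\in\{0,1,\dots,\infty\}$ be the supremum of the sizes of finite families of disjoint sets $A_i\in\mathcal B$ with $\nu(A_i)\ge\epsilon$.

The first step shows that infinite fragmentation forces linear regret.

**Lemma 2.** *Suppose that $N(\epsilon)=\infty$, and let $\gamma<\epsilon$. There is a threshold class such that, for every algorithm, one adversary achieves $\mathrm{Reg}_T\ge\gamma T$ for all $T$.*

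To outline the proof, take disjoint regions $A_i$ and elements $p_i\in\overline{\mathcal W}$ with Bayes error about $\epsilon$ on $A_i$. We choose a classifier $b$ that nearly minimizes $\liminf_iL_{p_i}(b)$. Along a subsequence, no predictor eventually does much better than $b$. Each node of a binary search tree then receives infinitely many of the regions, so the adversary can always answer with a late enough $p_i$. The comparator copies $b$ outside the regions and corrects its errors along the search path. The details are in Appendix A.

The second step builds a base measure. Domination results of this kind go back to [BDS55], and [BSR26] proves one for envelopes of probability measures. Our measures $n_p$ are initially only finitely additive, so we give a direct argument.

**Lemma 3.** *If $N(\epsilon)<\infty$ and $\tau>0$, there is a finitely additive measure $\lambda$ such that*
$$
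\lambda\le N(\epsilon)\,\nu\qquad\text{and}\qquad\nu\le\epsilon+\tau+\lambda .
$$

*Proof.* Let $S$ be the supremum of $\sum_{i=1}^k(n_{p_i}(A_i)-\epsilon)$ over $k\ge0$, elements $p_i\in\overline{\mathcal W}$ and disjoint sets $A_i$. At most $N(\epsilon)$ terms are positive, so $S$ is finite. Choose a system of value at least $S-\tau$ and delete its non-positive terms. Then $k\le N(\epsilon)$, and
$$
\lambda(A)=\sum_{i=1}^kn_{p_i}(A\cap A_i)
$$
satisfies the first inequality. For any $A$ and $p$, the sets $A,A_1\setminus A,\dots,A_k\setminus A$ are disjoint. Hence
$$
S\ge n_p(A)-\epsilon+\sum_{i=1}^k\big(n_{p_i}(A_i\setminus A)-\epsilon\big)\ge n_p(A)-\epsilon+S-\tau-\lambda(A).
$$
Maximizing over $p$ gives the second inequality. ∎

**Lemma 4.** *If $N(\epsilon)<\infty$ for all $\epsilon>0$, then $\mathcal W$ is noise smooth.*

*Proof.* Let $B_n\downarrow\emptyset$. Then $\sup_{m>n}\nu(B_n\setminus B_m)\to0$, since otherwise there would be infinitely many disjoint sets with $\nu$ bounded away from zero. Choose $n_1<n_2<\cdots$ with $\nu(B_{n_k}\setminus B_{n_{k+1}})\le2^{-k}$. Countable subadditivity gives $\nu(B_{n_k})\le2^{1-k}$, so $\nu(B_n)\to0$.

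Let $\lambda_k$ be given by Lemma 3 with $\epsilon=\tau=1/k$. It is bounded by a multiple of $\nu$, so it is countably additive by the previous paragraph. Let $\mu_0$ be the normalization of $\sum_k2^{-k}\lambda_k/(1+\lambda_k(\mathcal X))$, or any probability measure if this sum vanishes. Then $\lambda_k\le C_k\mu_0$ for some finite $C_k\ge0$. The function $\rho(\delta)=\inf_k(2/k+C_k\delta)$ satisfies Definition 3. ∎

Together with the algorithm of the next section, these lemmas give the characterization.

**Theorem 5.** *For any nonempty family $\mathcal W$ of distributions on $\mathcal X\times\{0,1\}$, the following are equivalent:*

1. *$\mathcal W$ is weakly threshold learnable.*
2. *$\mathcal W$ is strongly VC learnable.*
3. *$\mathcal W$ is noise smooth.*
4. *$N(\epsilon)<\infty$ for every $\epsilon>0$.*

*Proof.* Lemma 2 gives (1) ⇒ (4), and Lemma 4 gives (4) ⇒ (3). The implication (2) ⇒ (1) follows from the definitions.

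For (3) ⇒ (2), restart the algorithm of Theorem 8 on consecutive blocks of lengths $1,2,3,\dots$, using $\delta=1/k$ on block $k$. The regret on block $k$ is $o(k)$, uniformly over adversaries and classes of VC dimension at most $d$. Total regret is at most the sum of the block regrets, and an unfinished block contributes $O(\sqrt T)$. The total is therefore uniformly $o(T)$. ∎

The adversary in Lemma 2 uses the fact that the comparator is chosen in hindsight. This is unnecessary if the adversary can withhold examples. Say that $\mathcal W$ *allows suppression* if there is a dummy example $z_\emptyset$ such that
$$
w|_E+(1-w(E))\,\delta_{z_\emptyset}\in\mathcal W
$$
for all $w\in\mathcal W$ and all measurable $E\subseteq\mathcal X\times\{0,1\}$.

**Proposition 6.** *Suppose that $\mathcal W$ allows suppression and is not noise smooth. There are a threshold class and $c>0$ such that every algorithm has expected loss at least $cT$, for all $T$, on some sequence $w_1,w_2,\dots\in\mathcal W$ that is fixed in advance and consistent with one threshold.*

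## 4 Algorithms

The algorithm separates two tasks. A first learner, which knows $\mathcal F$ and $\mu_0$, competes with $\mathcal F$ outside a small region. Inside that region we ignore $\mathcal F$ and predict using $\mathcal W$.

**Lemma 7.** *Let $\mathcal F$ have VC dimension at most $d$, where $d\ge1$. Fix a probability measure $\mu_0$, a horizon $T$ and $\delta\in(0,1]$. There is a deterministic rule that, before round $t$, outputs a predictor $\pi_t$ and a set $D_t$ with $\mu_0(D_t)\le\delta$, such that on every sequence of examples*
$$
\sum_{t:\,x_t\notin D_t}|\pi_t(x_t)-y_t|\le\min_{f\in\mathcal F}\sum_{t=1}^T\mathbf 1[f(x_t)\ne y_t]+2\sqrt{dT\ln(9T/\delta)}+1 .
$$
*If $\mathcal F$ is finite, then $D_t$ lies in the finite algebra generated by $\mathcal F$.*

The proof, in Appendix B, uses multiplicative weights with a weighted count of label patterns as the potential.

**Theorem 8.** *Let $\mathcal W$ be $(\mu_0,\rho)$-noise smooth, and let $\mathcal F$ have VC dimension at most $d$, where $d\ge1$. For all $T\ge1$ and $\delta\in(0,1]$,*
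$$
\mathrm{Reg}_T(\mathcal F,\mathcal W)\le2\sqrt{dT\ln(9T/\delta)}+\rho(\delta)T+2 .
$$

*Proof.* Run the rule of Lemma 7. Since $\nu(D_t)\le\rho(\delta)$, there is a predictor $g_t$ with
$$
\sup_{w\in\mathcal W}L_w(g_t;D_t)\le\rho(\delta)+1/T. \tag{1}
$$
Appendix B shows that $g_t$ can be chosen measurably in the history. Play $g_t$ on $D_t$ and $\pi_t$ elsewhere. By (1), the expected total loss from rounds with $x_t\in D_t$ is at most $\rho(\delta)T+1$. Lemma 7 bounds the loss from the other rounds. ∎

Taking $\delta=\sigma/T$ in Example 2 gives regret $O(\sqrt{dT\ln(2T/\sigma)})$. Taking $\delta=T^{-2}$ in Example 3 gives $O(\sqrt{dT\ln(2T)})$.

**Knowledge of the family is necessary.** For constraints on instances, [BSR26] gives algorithms that work without knowing the family. None exists here. On $[0,1]$, let $\mathcal W_\theta$ contain all distributions with $y=\mathbf 1[x\le\theta]$. Each of these families has $\nu=0$.

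Against any algorithm, maintain an interval $[a,b]$, present its midpoint $c$, and choose a label that costs at least $\frac12$. Continue with $[c,b]$ after label $1$ and with $[a,(a+c)/2]$ after label $0$. The whole sequence is allowed by a single $\mathcal W_\theta$, and the regret against thresholds is at least $T/2$.

**Improper prediction is necessary.** On $[0,1]\times\{0,1\}$, let $f_\theta(x,s)=1$ exactly when $s=\mathbf 1[x\le\theta]$. This class has VC dimension one. Let $\mathcal W$ contain all distributions with $y=1$, so that $\nu=0$. Every mixture $h$ of the $f_\theta$ satisfies $h(x,0)+h(x,1)=1$. The same search, with $s$ in the role of the label, forces regret $T/2$ on learners restricted to such mixtures.

### 4.1 An Exact Comparison with Fair Labels

The Bayes error measures also control the regret of each individual class, with no loss in constants. For a family $\mathcal U$ of instance distributions, let $\mathcal U^{\mathrm{fair}}=\{\mu\otimes\mathrm{Ber}(\frac12):\mu\in\mathcal U\}$.

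**Theorem 9.** *Suppose that for every $p\in\overline{\mathcal W}$ there is $\mu\in\mathcal U$ with $2n_p\le\mu$. Then for every finite class $\mathcal F$ and every $T$,*
$$
\mathrm{Reg}_T(\mathcal F,\mathcal W)\le\mathrm{Reg}_T(\mathcal F,\mathcal U^{\mathrm{fair}}).
$$

This extends the classical fact that fair labels are worst possible for the absolute loss [CL06, Chapter 8]. The proof is in Appendix B.

**Corollary 10.** *For every finite class $\mathcal F$, every $T$ and every $\sigma\in(0,1]$,*
$$
\mathrm{Reg}_T(\mathcal F,\mathcal S^-_\sigma)=\mathrm{Reg}_T(\mathcal F,\mathcal S_{\sigma/2}).
$$

*Proof.* Let $\mathcal U$ be the family of probability measures bounded by $2\mu_0/\sigma$. Both $\mathcal S^-_\sigma$ and $\mathcal S_{\sigma/2}$ contain $\mathcal U^{\mathrm{fair}}$.

Both also satisfy $2n_p\le2\mu_0/\sigma$: use $n_p\le p^0$ for the first family and $2n_p\le p^0+p^1$ for the second. In particular, $2n_p$ is countably additive. Its mass is at most one, so some convex combination of $2n_p$ and $2\mu_0/\sigma$ is a member of $\mathcal U$ that dominates $2n_p$. By Theorem 9, both regrets equal $\mathrm{Reg}_T(\mathcal F,\mathcal U^{\mathrm{fair}})$. ∎

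Consequently, every minimax regret bound for a finite class against smooth adversaries with a known base measure transfers to adversaries whose positive examples are arbitrary.

## 5 Family-Dependent Regret Bounds

We now give bounds that also apply to families that are not noise smooth. For $d\ge1$, let $R_T(\mathcal W,d)$ be the supremum of $\mathrm{Reg}_T(\mathcal F,\mathcal W)$ over finite classes, of any size, with VC dimension at most $d$. The next two theorems are proved in Appendix C.

**Theorem 11.** *Let $k\ge1$ be an integer. If $N(\epsilon)\ge\big(2kd\,2^{\lceil T/d\rceil}\big)^k$, then*
$$
R_T(\mathcal W,d)\ge(\epsilon-4/k)\,T .
$$

**Theorem 12.** *If $N(\epsilon)<\infty$, then*
$$
R_T(\mathcal W,d)\le\epsilon T+2\sqrt{dT\ln\big(9T^2(N(\epsilon)+1)\big)}+4 .
$$

To compare the bounds, take $k=\lceil8/\epsilon\rceil$ and suppose that $(4kd)^{2k}\le N(\epsilon)<\infty$. The average regret is at least $\epsilon/2$ for $T\le d\log_2N(\epsilon)/(2k)$. It is at most $2\epsilon$ for $T\ge Cd\,\epsilon^{-2}\log N(\epsilon)$, with $C$ universal. Both horizons are $d\log N(\epsilon)$ up to powers of $\epsilon$. In the limit, the bounds agree exactly.

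**Corollary 13.** *For every $\mathcal W$ and every $d\ge1$,*
$$
\lim_{T\to\infty}\frac{R_T(\mathcal W,d)}T=\inf\{\epsilon>0:N(\epsilon)<\infty\}.
$$

*Proof.* Call the right side $\eta$. Theorem 12 bounds the upper limit by $\eta$. If $0<\epsilon<\eta$, then Theorem 11 applies for every $k$ and gives $R_T\ge\epsilon T$. Finally, $R_T\ge0$ always holds: let the adversary repeat one $w\in\mathcal W$, and let $\mathcal F$ consist of a Bayes classifier for $w$. ∎

## 6 Differential Privacy

The authors of [BSR26] also connect generalized smoothness with private learning from i.i.d. samples. One direction extends to our setting.

**Theorem 14.** *Let $\mathcal W$ be noise smooth, let $\mathcal F$ be a countable VC class, and let $\alpha,\beta,\epsilon\in(0,1)$. There are a sample size and an $(\alpha,0)$-differentially private algorithm that, given an i.i.d. sample of that size from any $w\in\mathcal W$, outputs a classifier $b$ with $L_w(b)\le\inf_{f\in\mathcal F}L_w(f)+\epsilon$ with probability at least $1-\beta$.*

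*Proof.* Choose $\delta>0$ with $\rho(\delta)<\epsilon/4$. Countable VC classes have finite bracketing numbers under every probability measure [AN12]. That is, there are finitely many pairs $C_j\subseteq C_j'$ with $\mu_0(C_j'\setminus C_j)\le\delta$, such that each $f\in\mathcal F$ satisfies $\mathbf 1_{C_j}\le f\le\mathbf 1_{C_j'}$ for some $j$.

Choose $g_j$ with $\sup_wL_w(g_j;C_j'\setminus C_j)\le\epsilon/4$. Let $b_j$ equal $1$ on $C_j$, equal $0$ outside $C_j'$, and equal $\mathbf 1[g_j\ge\frac12]$ in between. Rounding at most doubles the loss. Thus $L_w(b_j)\le L_w(f)+\epsilon/2$ for every $f$ in bracket $j$ and every $w\in\mathcal W$.

Every finite class is agnostically learnable with pure differential privacy [KLNRS11]. Apply this to $\{b_j\}$ with accuracy $\epsilon/2$. ∎

The sample size here depends on the bracketing numbers of $\mathcal F$. The converse of the theorem fails. With fair labels and arbitrary instances in $\mathbb N$, every classifier is optimal in population, whereas $N(\frac12)=\infty$.

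## 7 Discussion

Online learnability of all VC classes depends only on where the label is unpredictable. An adversary may concentrate its examples arbitrarily, provided that it cannot concentrate the Bayes error.

Three matters remain open. For regret against a comparator fixed in advance, and for private batch learning, noise smoothness is sufficient but not always necessary, and we have no characterization. The finite-horizon bounds of Section 5 differ by powers of $\epsilon$. Finally, our algorithm is not computationally efficient, and it would be interesting to find an oracle-efficient one for Example 2.

## A Proofs from Section 3

We first isolate the structure that makes Littlestone's binary search work under joint constraints.

**Definition 5 (Trap).** A *$\gamma$-trap* consists of a classifier $b$ and finitely or countably many disjoint measurable sets $B_j$, with union $U$, such that the following holds. For every $j$ and every predictor $h$, there is $p\in\overline{\mathcal W}$ with
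$$
L_p(h)>L_p(b;\mathcal X\setminus U)+p(U\setminus B_j)+\gamma . \tag{2}
$$

Both sides of (2) are affine and continuous in $p$, and the inequality is strict. We may therefore always take $p\in\mathcal W$.

**Lemma 15.**

1. *An infinite $\gamma$-trap yields a threshold class such that, for every algorithm, one adversary achieves $\mathrm{Reg}_T\ge\gamma T$ for all $T$.*
2. *A $\gamma$-trap with $d(2^s-1)$ sets yields $R_T(\mathcal W,d)\ge\gamma T$ for all $T\le ds$.*

*Proof.* For part 1, index the sets by finite binary strings. For a finite or infinite string $v$, put
$$
r(v)=\sum_{i\le|v|}2v_i3^{-i}+\tfrac12\,3^{-|v|}.
$$
If $u$ extends $v1$, then $r(u)>r(v)$. If $u$ extends $v0$, then $r(u)<r(v)$. Define $\phi=r(v)$ on $B_v$ and $\phi=2-3b$ outside $U$. Since $r(u)\in[0,1]$, the threshold $f_u=\mathbf 1[\phi\le r(u)]$ satisfies
$$
f_u=b\ \text{ outside }U,\qquad f_u=u_t\ \text{ on }B_{u_1\cdots u_{t-1}}\ \text{ for all }t\le|u|. \tag{3}
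$$

Fix an algorithm. In round $t$, the adversary plays a distribution $w_v$ determined by $v=y_1\cdots y_{t-1}$. We define these distributions by induction on $t$. The earlier choices determine the predictor
$$
h_v(x)=\mathbb E[h_t(x)\mid y_1\cdots y_{t-1}=v],
$$
which we take to be arbitrary if $v$ has probability zero. Let $w_v\in\mathcal W$ satisfy (2) for $h_v$ and $B_v$. Conditionally on $v$, the learner's expected loss is $L_{w_v}(h_v)$.

At horizon $T$, compare with $f_{y_1\cdots y_T}$. By (3), its loss in round $t$ is at most
$$
\mathbf 1[x_t\notin U,\ b(x_t)\ne y_t]+\mathbf 1[x_t\in U\setminus B_v].
$$
Conditionally on $v$, this bound has expectation $L_{w_v}(b;\mathcal X\setminus U)+w_v(U\setminus B_v)$. Summing (2) over the rounds proves part 1.

For part 2, index the sets as $B_{a,v}$, where $a\in[d]$ and $|v|<s$. For each choice of strings $u^1,\dots,u^d$ of length $s$, include the classifier that equals $b$ outside $U$ and equals $\mathbf 1[r(v)\le r(u^a)]$ on $B_{a,v}$. A shattered set has no point outside $U$ and at most one point for each $a$. So the VC dimension is at most $d$.

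Split the rounds into phases of length $s$. In phase $a$, use the set $B_{a,v}$, where $v$ lists the labels seen so far in that phase. The same calculation applies, with $u^a$ any extension of the labels of phase $a$. ∎

Next we pass from arbitrarily large finite families to an infinite one.

**Lemma 16.** *If $N(\epsilon)=\infty$ and $0<\tau<\epsilon$, there are disjoint sets $A_1,A_2,\dots$ with $\nu(A_i)\ge\epsilon-\tau$.*

*Proof.* Call a set *$c$-rich* if it contains arbitrarily large finite families of disjoint sets with $\nu\ge c$. Let $E$ be $c$-rich, and choose disjoint $C_1,\dots,C_k\subseteq E$ with $\nu(C_l)\ge c$.

If $A\subseteq E$ and $\nu(A)\ge c$, choose $p$ with $n_p(A)\ge c$. Some $l$ has $n_p(C_l)\le1/k$, and then $\nu(A\setminus C_l)\ge c-1/k$. Apply this to each member of larger and larger disjoint families. By the pigeonhole principle, $E\setminus C_l$ is $(c-1/k)$-rich for some $l$.

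Start with $E=\mathcal X$ and $c=\epsilon$. At step $i$, use $k\ge2^i/\tau$, set $A_i=C_l$, and continue inside $E\setminus C_l$. The total decrease in $c$ is at most $\tau$. ∎

We use Rosenthal's lemma [Ros70] in the following form. Let $m_1,m_2,\dots$ be finitely additive probability measures on a $\sigma$-algebra, let $A_1,A_2,\dots$ be disjoint measurable sets, and let $\tau>0$. Then there is an infinite set $I_0$ such that $m_i\big(\bigcup_{l\in I_0\setminus\{i\}}A_l\big)\le\tau$ for all $i\in I_0$.

**Proof of Lemma 2.** Choose $\tau\in(0,\epsilon)$ with $\epsilon-4\tau\ge\gamma$. By Lemmas 1 and 16, there are disjoint sets $A_i$ and elements $p_i\in\overline{\mathcal W}$ with $n_{p_i}(A_i)\ge\epsilon-\tau$. Let $I_0$ be given by Rosenthal's lemma for the marginals of the $p_i$. Define
$$
\beta=\inf_h\ \liminf_{i\in I_0}L_{p_i}(h).
$$

Choose a predictor whose lower limit is less than $\beta+\tau$. By uniform approximation, we may take it to be an average of finitely many classifiers. For infinitely many $i$, one of these classifiers has loss less than $\beta+\tau$ under $p_i$. Hence there are a single classifier $b$ and an infinite $I\subseteq I_0$ with
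$$
L_{p_i}(b)<\beta+\tau\qquad\text{for all }i\in I .
$$

Partition $I$ into infinite sets $I_1,I_2,\dots$. Put $B_j=\bigcup_{i\in I_j}A_i$ and $U=\bigcup_jB_j$. Fix $j$ and a predictor $h$. By the definition of $\beta$, all large enough $i\in I_j$ satisfy $L_{p_i}(h)>\beta-\tau$. For such an $i$, we have $p_i(U\setminus B_j)\le\tau$ and
$$
L_{p_i}(b;\mathcal X\setminus U)\le L_{p_i}(b)-n_{p_i}(A_i)<\beta-\epsilon+2\tau .
$$
These three inequalities give (2) with $\epsilon-4\tau$ in place of $\gamma$. Part 1 of Lemma 15 completes the proof. ∎

**Proof of Proposition 6.** Write $z_\emptyset=(x_\emptyset,y_\emptyset)$. By Lemmas 4 and 16, there are $c>0$ and infinitely many disjoint sets with $\nu>2c$. Discard the set containing $x_\emptyset$, if there is one, and index the rest as $B_v$ by finite binary strings. Define $\phi$ as in Lemma 15, with $b\equiv y_\emptyset$.

We choose bits $u_t$ and distributions $w_t$ in advance, by induction. The distributions $w_1,\dots,w_{t-1}$ determine the mean predictor $\bar h_t=\mathbb E\,h_t$. Put $B=B_{u_1\cdots u_{t-1}}$. Some $w\in\mathcal W$ satisfies $L_w(\bar h_t;B)>2c$, and one label $u_t$ contributes more than $c$ to this loss. Obtain $w_t$ from $w$ by suppressing everything outside $B\times\{u_t\}$.

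The expected loss in every round exceeds $c$. By (3), all examples are almost surely consistent with the threshold $f_{u_1u_2\cdots}$. ∎

## B Proofs from Section 4

We use two standard facts about a set $V\subseteq\{0,1\}^m$ of VC dimension at most $d$, where $1\le d\le m$. The Sauer–Shelah bound gives $|V|\le(em/d)^d$. The one-inclusion bound [HLW94] states that at most $d|V|$ unordered pairs in $V$ differ in exactly one coordinate.

**Proof of Lemma 7.** Take $\mathcal F$ countable and set $m=d(\lceil T/\delta\rceil+1)$. For a weight function $u:\mathcal F\to[0,1]$ and a tuple $z$ of instances, define
$$
\Psi_z(u)=\sum_{a\in\{0,1\}^{|z|}}\sup\{u(f):f(z)=a\},\qquad\Phi(u)=\mathbb E_{z\sim\mu_0^m}\Psi_z(u),
$$
with $\sup\emptyset=0$. The potential $\Phi$ is monotone, subadditive and positively homogeneous. Since $m/d\le3T/\delta$, it also satisfies
$$
\sup_fu(f)\le\Phi(u)\le(9T/\delta)^d. \tag{4}
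$$

Write $u^{x,y}(f)=u(f)\mathbf 1[f(x)=y]$. Let $M_t(f)$ count the mistakes of $f$ in the first $t$ rounds. For a parameter $\alpha\in(0,\frac12]$, put $u_t=(1-\alpha)^{M_{t-1}}$ and define
$$
\kappa_t(x)=\frac{\Phi(u_t^{x,0})+\Phi(u_t^{x,1})}{\Phi(u_t)}-1,\qquad
\pi_t(x)=\frac{\Phi(u_t^{x,1})}{\Phi(u_t^{x,0})+\Phi(u_t^{x,1})}.
$$
Let $D_t=\{\kappa_t>1/T\}$. These objects depend on $x$ only through the values $f(x)$, which proves the claim about finite classes. Subadditivity gives $\kappa_t\ge0$.

*The set $D_t$ is small.* For $z\in\mathcal X^{m+1}$, let $V_s=\{f(z):u_t(f)>s\}$. Then $\Psi_z(u_t)=\int_0^1|V_s|\,ds$. Deleting coordinate $i$ reduces $|V_s|$ by the number of pairs that differ only in that coordinate. The one-inclusion bound therefore gives
$$
\sum_{i=1}^{m+1}\big(\Psi_z(u_t)-\Psi_{z_{-i}}(u_t)\big)\le d\,\Psi_z(u_t).
$$
Taking expectations over $z\sim\mu_0^{m+1}$ yields $(m+1-d)\,\mathbb E\Psi_z(u_t)\le(m+1)\Phi(u_t)$. For $z'\in\mathcal X^m$, we have $\Psi_{(z',x)}(u_t)=\Psi_{z'}(u_t^{x,0})+\Psi_{z'}(u_t^{x,1})$. It follows that
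$$
\int\kappa_t\,d\mu_0\le\frac d{m+1-d}\le\frac\delta T .
$$
Markov's inequality gives $\mu_0(D_t)\le\delta$.

*The loss outside $D_t$.* Put $\ell_t=|\pi_t(x_t)-y_t|$. If $x_t\notin D_t$, then
$$
\frac{\Phi(u_t^{x_t,y_t})}{\Phi(u_t)}=(1+\kappa_t(x_t))(1-\ell_t)\le1-\ell_t+\frac1T .
$$
Since $u_{t+1}=(1-\alpha)u_t+\alpha u_t^{x_t,y_t}$, we obtain $\Phi(u_{t+1})\le e^{-\alpha(\ell_t-1/T)}\Phi(u_t)$. In the remaining rounds, $\Phi$ does not increase.

Let $M^*=\min_fM_T(f)$ and $\Lambda=d\ln(9T/\delta)$. By (4), $\Phi(u_1)\le e^\Lambda$ and
$$
\Phi(u_{T+1})\ge(1-\alpha)^{M^*}\ge e^{-(\alpha+\alpha^2)M^*}.
$$
Therefore
$$
\sum_{t:\,x_t\notin D_t}\ell_t\le M^*+\alpha T+\frac\Lambda\alpha+1 .
$$
Take $\alpha=\min\{\sqrt{\Lambda/T},\frac12\}$. If $\sqrt{\Lambda/T}\le\frac12$, this is the claimed bound. Otherwise $2\sqrt{\Lambda T}>T$ and the bound is trivial. ∎

**Measurable choice of $g_t$ in Theorem 8.** For finite $\mathcal F$, there are finitely many possible sets $D_t$, and we fix one predictor for each.

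Otherwise, enumerate $\mathcal F=\{f_1,f_2,\dots\}$. Define $D_t^n$ like $D_t$, but set the weights of $f_{n+1},f_{n+2},\dots$ to zero in the numerator of $\kappa_t$. The set $D_t^n$ lies in the finite algebra generated by $f_1,\dots,f_n$ and depends measurably on the history. Monotone convergence gives $D_t^n\uparrow D_t$.

For $k\ge1$, fix $\delta_k>0$ with $\rho(\delta_k)\le2^{-k-1}/T$. Starting from $n_0=0$, let $n_k$ be the least $n>n_{k-1}$ with $\mu_0(D_t\setminus D_t^n)\le\delta_k$. The sets
$$
E_1=D_t^{n_1},\qquad E_{k+1}=D_t^{n_{k+1}}\setminus D_t^{n_k}
$$
partition $D_t$, belong to a fixed countable algebra, and satisfy $\sum_k\nu(E_k)\le\rho(\delta)+1/(2T)$.

For every $E$ in this algebra and every $k\ge1$, fix in advance a predictor $g_{E,k}$ whose worst-case loss on $E$ is at most $\nu(E)+2^{-k-1}/T$. Set $g_t=g_{E_k,k}$ on $E_k$, and $g_t=0$ outside $D_t$. This choice is jointly measurable and satisfies (1). ∎

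**Proof of Theorem 9.** Let $e_{x,y}=(\mathbf 1[f(x)\ne y])_{f\in\mathcal F}$. For $M\in\mathbb R^{\mathcal F}$, define $V_T(M)=-\min_fM(f)$ and
$$
V_{t-1}(M)=\frac12+\sup_{\mu\in\mathcal U}\frac12\int\big(V_t(M+e_{x,0})+V_t(M+e_{x,1})\big)\,d\mu(x).
$$
Against fair labels, every learner loses $\frac12$ per round in expectation. An adversary that nearly attains each supremum therefore shows that $V_0(0)\le\mathrm{Reg}_T(\mathcal F,\mathcal U^{\mathrm{fair}})$.

By backward induction, each $V_t$ is convex, is non-increasing in every coordinate, and satisfies $V_t(M+c\mathbf 1)=V_t(M)-c$. Fix $t$ and $M$, and put $\Delta_y(x)=V_t(M+e_{x,y})-V_t(M)$. Monotonicity gives $\Delta_y\le0$. Since $e_{x,0}+e_{x,1}=\mathbf 1$, convexity gives $1+\Delta_0+\Delta_1\ge0$.

By the minimax theorem,
$$
\begin{aligned}
\inf_h\sup_{w\in\mathcal W}\Big\{L_w(h)+\sum_y\int\Delta_y\,dw^y\Big\}
&=\max_{p\in\overline{\mathcal W}}\Big\{n_p(\mathcal X)+\sum_y\int\Delta_y\,dp^y\Big\}\\
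&\le\sup_{p\in\overline{\mathcal W}}\int(1+\Delta_0+\Delta_1)\,dn_p\\
&\le\sup_{\mu\in\mathcal U}\frac12\int(1+\Delta_0+\Delta_1)\,d\mu\\
&=V_{t-1}(M)-V_t(M).
\end{aligned}
$$
The first inequality uses $p^y\ge n_p$ and $\Delta_y\le0$. The second uses the hypothesis and $1+\Delta_0+\Delta_1\ge0$.

Let $M_t$ be the vector of cumulative mistakes, which takes finitely many values. For any $\tau>0$, the learner can thus choose $h_t$ as a function of $M_{t-1}$ so that
$$
\mathbb E\big[\,|h_t(x_t)-y_t|+V_t(M_t)\ \big|\ \text{history}\,\big]\le V_{t-1}(M_{t-1})+\tau .
$$
Summing over $t$ gives regret at most $V_0(0)+\tau T$. Let $\tau\to0$. ∎

## C Proofs from Section 5

In the finite setting, averaging over blocks replaces the passage to a subsequence.

**Lemma 17.** *Let $k,K\ge1$ be integers. If $N(\epsilon)\ge(2kK)^k$, there is an $(\epsilon-4/k)$-trap with $K$ sets.*

*Proof.* Put $M=2kK$. Choose $M^k$ disjoint sets $A_i$ and elements $p_i\in\overline{\mathcal W}$ with $n_{p_i}(A_i)\ge\epsilon$. Place them at the leaves of an $M$-ary tree of depth $k$. For a node $v$, let $q_v$ be the average of the $p_i$ below it, let $B_v$ be the union of the corresponding $A_i$, and put $\beta_v=n_{q_v}(\mathcal X)$. Concavity gives $n_{q_v}(B_v)\ge\epsilon$.

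The average of $\beta_v$ over each level lies in $[0,\frac12]$. By telescoping over the levels, some internal node $v$, whose children we number $1,\dots,M$, satisfies
$$
\beta_v-\frac1M\sum_{j=1}^M\beta_j\le\frac1{2k}.
$$
Choose a classifier $b$ with $L_{q_v}(b)<\beta_v+1/(2k)$. The excess losses $e_j=L_{q_j}(b)-\beta_j$ are nonnegative, and their average is less than $1/k$.

Let $J'$ be a uniformly random set of $2K$ children. Give each $j\in J'$ the score
$$
e_j+\sum_{l\in J'\setminus\{j\}}q_j(B_l).
$$
The sets $B_l$ are disjoint, so the expected average score is less than $\frac1k+\frac{2K-1}{M-1}\le\frac2k$. Fix a set $J'$ with average score less than $2/k$, and let $J$ consist of its $K$ lowest-scoring members. Each of their scores is less than $4/k$.

Put $U=\bigcup_{j\in J}B_j$. For every $j\in J$ and every predictor $h$,
$$
\begin{aligned}
L_{q_j}(h)\ge\beta_j=L_{q_j}(b)-e_j
&\ge L_{q_j}(b;\mathcal X\setminus U)+\epsilon-e_j\\
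&>L_{q_j}(b;\mathcal X\setminus U)+q_j(U\setminus B_j)+\epsilon-\frac4k .
\end{aligned}
$$
This is (2). ∎

**Proof of Theorem 11.** Put $s=\lceil T/d\rceil$. Apply Lemma 17 with $K=d(2^s-1)$, and then part 2 of Lemma 15. ∎

**Proof of Theorem 12.** Fix a finite class $\mathcal F$ of VC dimension at most $d$, and let $\mathcal A$ be the finite algebra that it generates. Write $N=N(\epsilon)$. Lemma 3 gives a finitely additive $\lambda$ with $\lambda(\mathcal X)\le N/2$ and $\nu\le\epsilon+1/T+\lambda$.

Define a probability measure $\mu_0$ by placing mass $\lambda(C)/(N+1)$ on one point of each atom $C$ of $\mathcal A$, and placing the remaining mass anywhere. Then $\lambda\le(N+1)\mu_0$ on $\mathcal A$.

Apply Lemma 7 with $\delta=1/((N+1)T)$. Each $D_t$ lies in $\mathcal A$, so $\nu(D_t)\le\epsilon+2/T$. On $D_t$, play a predictor whose worst-case loss there is at most $\epsilon+3/T$, and play $\pi_t$ elsewhere. The expected total loss inside the sets $D_t$ is at most $\epsilon T+3$. Adding the bound of Lemma 7 proves the theorem. ∎
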